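\documentclass{llncs}
\usepackage{amsmath,amssymb,tikz}

\newcommand{\oR}{{\mathbb R}}
\newcommand{\FF}{{\mathcal F}}
\newcommand{\gd}{\mathrm{gd}}
\newcommand{\tw}{\mathrm{tw}}

\begin{document}

\title{A short proof of the forbidden minor characterization of Gram dimension at most four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Laurent and Varvitsiotis proved that a graph has Gram dimension at most $k\le 3$ exactly when it has no $K_{k+1}$ minor, and at most 4 exactly when it has neither a $K_5$ nor a $K_{2,2,2}$ minor. The difficulty lies in two graphs, $V_8$ and $C_5\times C_2$, which they treat by a long case analysis of stress matrices. We give a short elementary proof. Eliminating a stable set turns these two graphs into $K_5$ and $K_{2,2,2}$. If the stable set is suitably placed with respect to a shortest edge, a comparison of two intervals shows that one triangle of $K_5$, or two triangles of $K_{2,2,2}$, can be made singular. A completion of rank at most 4 is then found along a line segment. The proof uses no stress matrices and no semidefinite programming duality.
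\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a finite simple graph. A {\em $G$-partial matrix} $a\in\oR^{V\cup E}$ prescribes the diagonal entries of a symmetric matrix indexed by $V$, together with its entries on the edges of $G$. Any symmetric matrix with these entries is a {\em completion} of $a$. A positive semidefinite (psd) completion of rank at most $k$ amounts to a {\em Gram representation} of $a$ in $\oR^k$, that is, to vectors $p_i\in\oR^k$ $(i\in V)$ whose inner products $p_i^Tp_j$ take all the prescribed values $a_{ij}$. The following parameter, due to Laurent and Varvitsiotis \cite{LV}, measures how low a rank can be guaranteed from the graph alone.

\begin{definition}
The Gram dimension $\gd(G)$ is the least $k\ge 1$ for which every $G$-partial matrix having a psd completion has a Gram representation in $\oR^k$.
\end{definition}

The purpose of this paper is to give a simple proof of their main result.

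\medskip\noindent
{\bf Main Theorem \cite{LV}.} {\em For $k\in\{1,2,3\}$, the graphs with $\gd(G)\le k$ are those without a $K_{k+1}$ minor. The graphs with $\gd(G)\le 4$ are those having neither $K_5$ nor $K_{2,2,2}$ as a minor.}

\medskip
Classical graph theory reduces the theorem to the bound $\gd(G)\le 4$ for the Wagner graph $V_8$ and the pentagonal prism $C_5\times C_2$. The same two graphs arise in the work of Belk and Connelly \cite{Belk,BC} on Euclidean realizations in $\oR^3$, and in that of van der Holst \cite{H96,H03} on the parameter $\nu^=$.

The only earlier proof of the two bounds that we know is the one in \cite{LV}. It follows the strategy of Belk \cite{Belk}, in the semidefinite form given to it by So and Ye \cite{SY}. One maximizes an unspecified entry, takes a stress matrix from the dual program, and examines its possible supports. For the prism this requires a genericity condition on all circuits and many cases. One of the cases calls for a second semidefinite program and a second case analysis.

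Our argument is different. We eliminate a stable set of nodes of degree three, which leaves a convex set of partial matrices on only five or six nodes. In this set we construct a point with one or two singular $3\times3$ blocks. The point is not required to have a psd completion, and this is why it can be built by changing just two or four entries. We then move towards it along a segment for as long as a psd completion exists, and the rank is at most 4 where we stop. The case analysis is replaced by one choice made at the outset: the graph is labeled so that a shortest edge is in a prescribed position.

The reduction to two graphs in Section~\ref{sec:prelim} is known \cite{BC,H96,LV}, and so is the folding of nodes of degree three in Lemma~\ref{lem:fold} \cite{Belk,LV}. We include their proofs. Beyond elementary linear algebra, the only results we quote are the purely graph-theoretic Theorems~\ref{thm:tw} and~\ref{thm:splitter}, on which \cite{LV} relies as well. Three further ideas have precedents. Non-edges are used as convex coordinates by Sitharam and Gao \cite{SG}. The comparison of intervals in Lemma~\ref{lem:swing} is the one underlying Grashof's classical rule on the shortest bar of a four-bar linkage. Lemma~\ref{lem:segment} reflects the familiar fact that a psd matrix of rank one vanishing on the non-edges of a graph is supported on a clique (cf.\ \cite{AHMR}). What is new, to our knowledge, is their use with a shortest edge to bound the Gram dimension.

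\subsubsection*{Contents of the paper.}
Section~\ref{sec:prelim} reduces the Main Theorem to $V_8$ and $C_5\times C_2$. Section~\ref{sec:bound} sets up the method and applies it to $V_8$, and Section~\ref{sec:prism} applies it to $C_5\times C_2$. Section~\ref{sec:conclusion} contains some comments.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic definitions and properties}

We write $X[U]$ for the principal submatrix of $X$ on the index set $U$. This notation also makes sense for a $G$-partial matrix when $U$ is a clique of $G$. We will use the following standard fact, which we call {\em gluing}: if two families of vectors in $\oR^k$ have the same Gram matrix on their common indices, then an orthogonal transformation of one family makes them coincide on these indices.

A {\em clique sum} is the union of two graphs whose common nodes form a (possibly empty) clique in each. The {\em tree-width} $\tw(G)$ is at most $k$ when $G$ is a subgraph of a graph built by clique sums from graphs with at most $k+1$ nodes.

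\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(i)] If $G'$ is a minor of $G$, then $\gd(G')\le\gd(G)$.
\item[(ii)] A clique sum $G$ of $G_1$ and $G_2$ satisfies $\gd(G)\le\max\{\gd(G_1),\gd(G_2)\}$.
\item[(iii)] $\gd(K_n)=n$, and $\gd(G)\le\tw(G)+1$ for every graph $G$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) This is clear for deletions. Given vectors on the nodes of the contraction $G/(u,v)$, assign the vector of the merged node to both $u$ and $v$. Any Gram representation $q$ of the resulting $G$-partial matrix has $\|q_u-q_v\|^2=0$, so it yields a representation for $G/(u,v)$ in the same dimension.

(ii) Represent the restrictions to $G_1$ and $G_2$ separately, and glue.

(iii) The identity matrix shows that $\gd(K_n)=n$. Now use (i) and (ii).
\qed\end{proof}

The graph $V_8$ has nodes $0,\ldots,7$ and edges $(i,i+1)$ and $(i,i+4)$, taken modulo 8. The graph $C_5\times C_2$ consists of the circuits $(1,\ldots,5)$ and $(1',\ldots,5')$ and the five edges $(i,i')$; see Figure~\ref{fig}. Both graphs are cubic, triangle-free and 3-connected, and both have a $K_4$ minor.

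\begin{theorem}[\cite{Du,APC}]\label{thm:tw}
For $k\in\{1,2,3\}$, a graph has tree-width at most $k-1$ if and only if it has no $K_{k+1}$ minor. A graph has tree-width at most 3 if and only if none of $K_5$, $K_{2,2,2}$, $V_8$, $C_5\times C_2$ is a minor of it.
\end{theorem}

The Main Theorem for $k\le3$ is immediate from Lemma~\ref{lem:basic} and Theorem~\ref{thm:tw}.

\subsection{Characterizing graphs with Gram dimension at most 4}

The example in the next proof is essentially that of \cite{LV}.

\begin{lemma}\label{lem:oct}
$\gd(K_{2,2,2})\ge5$.
\end{lemma}

\begin{proof}
Let the non-edges be $(1,4)$, $(2,5)$, $(3,6)$. Consider the partial matrix obtained by placing $e_1,e_2,e_1+e_2,e_3,e_4,e_5\in\oR^5$ on the nodes $1,\ldots,6$. In any Gram representation $q$, the vectors $q_1,q_2,q_3$ span a plane, and any two of them span it. Each of $q_4,q_5,q_6$ is orthogonal to two of them, hence to the plane. As $q_4,q_5,q_6$ are orthonormal, the dimension is at least 5.
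\qed\end{proof}

For the converse we use Seymour's splitter theorem, in its version for graphs.

\begin{theorem}[\cite{Sey,Neg}]\label{thm:splitter}
Let $G$ and $G_0$ be 3-connected graphs, where $G_0$ is a minor of $G$ and is not a wheel. Then, up to isomorphism, $G$ arises from $G_0$ by a sequence of steps, each of which joins two nonadjacent nodes or splits a node of degree at least 4 into two adjacent nodes of degree at least 3.
\end{theorem}

We can now deduce the case $k=4$ from Theorems~\ref{thm:V8} and~\ref{thm:prism} below, which state that $\gd(V_8)=\gd(C_5\times C_2)=4$.

\begin{theorem}\label{thm:main}
A graph $G$ satisfies $\gd(G)\le4$ if and only if neither $K_5$ nor $K_{2,2,2}$ is a minor of $G$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:basic} and~\ref{lem:oct} give the `only if' part. For the `if' part we use induction on $|V|$. By Lemma~\ref{lem:basic}(iii) we may assume that $\tw(G)\ge4$.

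Suppose that a smallest node cutset $U$ of $G$ has $|U|\le2$. Split $G$ along $U$ into two smaller graphs, and make $U$ a clique in each. Both are minors of $G$, because each component of $G\setminus U$ is adjacent to every node of $U$. Induction and Lemma~\ref{lem:basic} give $\gd(G)\le4$.

So let $G$ be 3-connected. By Theorem~\ref{thm:tw} it has a minor $G_0\in\{V_8,C_5\times C_2\}$. If $G\cong G_0$, we are done by Theorems~\ref{thm:V8} and~\ref{thm:prism}. Otherwise, since $G_0$ is cubic, Theorem~\ref{thm:splitter} shows that $G_0+f$ is a minor of $G$ for some non-edge $f$ of $G_0$. The table lists all $f$ up to symmetry, and each gives an excluded minor.
\[
\begin{array}{c@{\qquad}c@{\qquad}l@{\qquad}c}
G_0 & f & \text{sets to contract} & \text{minor}\\ \hline
V_8 & (0,2) & \{1,5\},\{3,4\},\{6,7\} & K_5\\
V_8 & (0,3) & \{1,2\},\{4,5\},\{6,7\} & K_5\\
C_5\times C_2 & (1,3') & \{2,3\},\{1',2'\},\{4,5,4',5'\} & K_5\\
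C_5\times C_2 & (4,5') & \{1,5\},\{2,3\},\{1',2'\},\{3',4'\} & K_{2,2,2}\\
C_5\times C_2 & (3',5') & \{1,5\},\{2,3\},\{1',2'\},\{4,4'\} & K_{2,2,2}
\end{array}
\]
This contradiction completes the proof.
\qed\end{proof}

\section{Bounding the Gram dimension}\label{sec:bound}

From now on $G$ is $V_8$ or $C_5\times C_2$, and $N(s)$ denotes the set of the three neighbors of a node $s$ in $G$.

It is enough to find Gram representations in $\oR^4$ for partial matrices having a positive definite completion. Indeed, one can replace a psd completion $A$ by $A+\epsilon I$ and let $\epsilon\to0$. The representing vectors stay bounded, so a subsequence converges. By rescaling the vectors we may also assume that all diagonal entries equal 1.

We therefore fix a $G$-partial matrix $a$ with unit diagonal, and a positive definite completion $A$ of it. We also fix an edge $e$ of $G$ for which $|a_e|$ is largest. We call $e$ the {\em shortest edge}, since it minimizes the angle $\arccos|a_{ij}|$ between the lines representing the two ends of an edge $(i,j)$.

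\subsection{Eliminating a stable set}

Let $S$ be a stable set of $G$ and put $T=V\setminus S$. Let $H$ be the graph obtained from the induced subgraph $G[T]$ by adding a triangle on $N(s)$ for every $s\in S$.

\begin{definition}
An $H$-partial matrix $x$ is {\em admissible} if it agrees with $a$ on the diagonal and on the edges of $G[T]$, and if
\[
M_s(x):=\begin{pmatrix}1&c_s^T\\ c_s& x[N(s)]\end{pmatrix}\succeq0
\quad\text{for all } s\in S, \text{ where } c_s=(a_{si})_{i\in N(s)}.
\]
\end{definition}

The admissible partial matrices form a convex set. This set contains the $H$-partial matrix $x^0$ whose entries are those of $A$, and $x^0$ has the positive definite completion $A[T]$. In general an admissible $x$ need not have a psd completion.

\begin{lemma}[Folding]\label{lem:fold}
If some admissible $x$ has a psd completion of rank at most 4, then $a$ has a Gram representation in $\oR^4$.
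\end{lemma}

\begin{proof}
Take a Gram representation of $x$ in $\oR^4$. For each $s\in S$, the $4\times4$ matrix $M_s(x)$ is the Gram matrix of four vectors in $\oR^4$. Gluing them along $N(s)$ provides a vector for $s$. Since $S$ is stable, all edges of $G$ are accounted for.
\qed\end{proof}

\subsection{Two useful lemmas}

The first lemma makes a triangle singular by swinging a node $u$ around its neighbor in $S$. It is the only place where the extremality of $e$ is used.

\begin{lemma}[Swinging a node]\label{lem:swing}
Let $u\in T$ have exactly one neighbor $s$ in $S$, and write $N(s)=\{u,w,z\}$. Let $\Delta=\{u,v,w\}$ be a triangle of $H$ containing the shortest edge $e$. Then there is an admissible $y$, differing from $x^0$ at most on $(u,w)$ and $(u,z)$, such that $y[\Delta]$ is singular.
\end{lemma}

\begin{proof}
As $G$ is triangle-free, $N(s)$ contains no edge of $G$. Thus $v\ne z$, and $e$ is $(u,v)$ or $(v,w)$. Let $A$ be the Gram matrix of unit vectors $p_i\in\oR^{|V|}$, and let $\theta_{ij}$ be the angle between $p_i$ and $p_j$. For $\alpha,\beta\in[0,\pi]$ put
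\begin{align*}
I(\alpha,\beta)&=\{\gamma\in[0,\pi]:\ |\cos\gamma-\cos\alpha\cos\beta|\le\sin\alpha\sin\beta\}\\
&=\big[\,|\alpha-\beta|,\ \min\{\alpha+\beta,\,2\pi-\alpha-\beta\}\,\big].
\end{align*}
This is the range of the third side of a spherical triangle with sides $\alpha$ and $\beta$, as the angle between these sides varies. At either endpoint the Gram determinant of the triangle, namely $\sin^2\alpha\sin^2\beta-(\cos\gamma-\cos\alpha\cos\beta)^2$, is zero. The interval has length
\[
2\min\{\alpha,\pi-\alpha,\beta,\pi-\beta\}=2\arccos\max\{|\cos\alpha|,|\cos\beta|\}.
\]
Consider $J=I(\theta_{su},\theta_{sw})$ and $J'=I(\theta_{vu},\theta_{vw})$. Since $(s,u)$ and $(s,w)$ are edges of $G$, the choice of $e$ gives
\[
\mathrm{length}(J)\ \ge\ 2\arccos|a_e|\ \ge\ \mathrm{length}(J').
\]
So the closed interval $J$ does not lie in the interior of $J'$. The two intervals meet, as both contain $\theta_{uw}$. Hence $J$ contains an endpoint $\gamma$ of $J'$.

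Because $\gamma\in J$, there is a unit vector $q$ with $q^Tp_s=a_{su}$ and $q^Tp_w=\cos\gamma$. Define $y$ from $x^0$ by resetting $y_{uw}=q^Tp_w$ and $y_{uz}=q^Tp_z$. Then $M_s(y)$ is the Gram matrix of $p_s,q,p_w,p_z$. For the other nodes $s'\in S$ we have $M_{s'}(y)=M_{s'}(x^0)$, since $u\notin N(s')$. Thus $y$ is admissible. Finally, $y[\Delta]$ is singular because $\gamma$ is an endpoint of $J'$.
\qed\end{proof}

The second lemma is valid for any graph $H$. It says that if completability is lost while all cliques are still positive definite, then the rank drops by at least two.

\begin{lemma}[Moving along a segment]\label{lem:segment}
Let $H$ have $m$ nodes, and let $x^0,y$ be $H$-partial matrices with unit diagonal. Assume that $x^0$ has a positive definite completion, that $y[C]\succeq0$ for every clique $C$ of $H$, and that $y$ has no psd completion. Then some point of the segment $[x^0,y]$ has a psd completion of rank at most $m-2$.
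\end{lemma}

\begin{proof}
The psd matrices with unit diagonal form a compact set. So there is a largest $t\in[0,1]$ for which $x=(1-t)x^0+ty$ has a psd completion $X$. We have $t<1$, hence $x[C]$ is positive definite for every clique $C$. Moreover, $x$ has no positive definite completion, since otherwise $t$ could be increased.

It remains to exclude that $\ker X$ is spanned by a single unit vector $\xi$. The support of such a $\xi$ is not a clique, so $\xi_i\xi_j\neq0$ for some non-edge $(i,j)$. Put $D=\xi_i\xi_j(e_ie_j^T+e_je_i^T)$, so that $\xi^TD\xi>0$. For small $\epsilon>0$ the matrix $X+\epsilon D$ is positive definite on $\xi^\perp$, and the Schur complement of this block is $\epsilon\,\xi^TD\xi+O(\epsilon^2)>0$. So $X+\epsilon D$ is a positive definite completion of $x$, a contradiction.
\qed\end{proof}

\subsection{The Gram dimension of $V_8$}

\begin{theorem}\label{thm:V8}
$\gd(V_8)=4$.
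\end{theorem}

\begin{proof}
The $K_4$ minor gives the lower bound. For the upper bound, rotate the labels so that the shortest edge $e$ is $(1,2)$ or $(2,6)$. Take $S=\{0,3,5\}$, so that $T=\{1,2,4,6,7\}$ and
\[
N(0)=\{1,4,7\},\qquad N(3)=\{2,4,7\},\qquad N(5)=\{1,4,6\}.
\]
These triangles and the edges $(1,2)$, $(2,6)$, $(6,7)$ cover all pairs in $T$. Thus $H=K_5$, and $H$-partial matrices are ordinary $5\times5$ matrices.

Lemma~\ref{lem:swing}, with $u=6$, $s=5$, $w=1$ and $v=2$, gives an admissible $y$ which is not positive definite. Since $x^0$ is positive definite, the segment $[x^0,y]$ contains a singular psd matrix. This matrix is admissible and has rank at most 4, so Lemma~\ref{lem:fold} applies.
\qed\end{proof}

\section{The Gram dimension of $C_5\times C_2$}\label{sec:prism}

For the prism the graph $H$ has six nodes, so the rank has to drop by two. We swing two nodes, and the two moves turn out to affect disjoint sets of triangles.

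\begin{figure}[h]
\centering
\begin{tikzpicture}[v/.style={circle,draw,fill=white,inner sep=0pt,minimum size=5mm,font=\small},
  s/.style={v,fill=black!25}]
\begin{scope}
\node[s] (a1) at (162:2) {$1$};
\node[v] (a2) at (234:2) {$2$};
\node[s] (a3) at (306:2) {$3$};
\node[v] (a4) at (18:2) {$4$};
\node[v] (a5) at (90:2) {$5$};
\node[v] (b1) at (162:1) {$1'$};
\node[s] (b2) at (234:1) {$2'$};
\node[v] (b3) at (306:1) {$3'$};
\node[s] (b4) at (18:1) {$4'$};
\node[v] (b5) at (90:1) {$5'$};
\draw (a5)--(a1)--(a2)--(a3)--(a4) (b1)--(b2)--(b3)--(b4)--(b5)
      (a1)--(b1) (a2)--(b2) (a3)--(b3) (a4)--(b4);
\draw[line width=1.6pt] (a4)--(a5)--(b5)--(b1);
\end{scope}
\begin{scope}[xshift=5.8cm,yshift=-0.4cm]
\node[v] (h2) at (90:2.4) {$2$};
\node[v] (k1) at (210:2.4) {$1'$};
\node[v] (k3) at (330:2.4) {$3'$};
\node[v] (k5) at (270:0.62) {$5'$};
\node[v] (h4) at (30:0.62) {$4$};
\node[v] (h5) at (150:0.62) {$5$};
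\draw (h2)--(k1)--(k3)--(h2) (h2)--(h4)--(k3);
\draw[dashed] (h2)--(h5)--(k1) (h4)--(k5)--(k3);
\draw[line width=1.6pt] (h4)--(h5)--(k5)--(k1);
\end{scope}
\end{tikzpicture}
\caption{The graph $C_5\times C_2$ with $S$ shaded, and the graph $H$. The edges of $G[T]$ are thick. Only the entries on the four dashed edges are changed.}
\label{fig}
\end{figure}

\begin{theorem}\label{thm:prism}
$\gd(C_5\times C_2)=4$.
\end{theorem}

\begin{proof}
The $K_4$ minor gives the lower bound. For the upper bound, use the symmetries of the prism to label it so that the shortest edge $e$ is $(4,5)$ or $(5,5')$. Take $S=\{1,2',3,4'\}$. Then $G[T]$ has the edges $(4,5)$, $(5,5')$, $(5',1')$, and $H$ is the octahedron $K_{2,2,2}$ with non-edges $(2,5')$, $(4,1')$, $(5,3')$; see Figure~\ref{fig}. The maximal cliques of $H$ are its eight triangles, which we arrange in three groups:
\[
\begin{array}{l@{\quad}l@{\qquad}l}
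\FF_0: & N(3)=\{2,4,3'\}, & N(2')=\{2,1',3'\};\\[2pt]
\FF_1: & N(1)=\{5,2,1'\}, & \{5,2,4\},\quad \{5,1',5'\};\\[2pt]
\FF_2: & N(4')=\{5',4,3'\}, & \{5',4,5\},\quad \{5',3',1'\}.
\end{array}
\]
The edges $(5,2)$ and $(5,1')$ lie only in triangles of $\FF_1$. The edges $(5',4)$ and $(5',3')$ lie only in triangles of $\FF_2$.

\smallskip\noindent{\em Swinging node $5$.}
One of the triangles $\{5,2,4\}$ and $\{5,1',5'\}$ contains $e$. Lemma~\ref{lem:swing}, with $u=5$ and $s=1$, gives an admissible partial matrix which is singular on that triangle and differs from $x^0$ at most on $(5,2)$ and $(5,1')$. Move from $x^0$ towards it along a segment, and stop at the first point $y^1$ where one of these two triangles ceases to be positive definite. Then $y^1$ is admissible, it is psd on all triangles of $\FF_1$, and it is singular on some
\[
\Delta_1\in\big\{\{5,2,4\},\{5,1',5'\}\big\}.
\]

\noindent{\em Swinging node $5'$.}
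The triangle $\{5',4,5\}$ contains $e$. Starting again from $x^0$, the same argument with $u=5'$ and $s=4'$ gives an admissible $y^2$ which differs from $x^0$ at most on $(5',4)$ and $(5',3')$. It is psd on all triangles of $\FF_2$, and it is singular on some
\[
\Delta_2\in\big\{\{5',4,5\},\{5',3',1'\}\big\}.
\]

\noindent{\em Combining the two moves.}
Let $y=y^1+y^2-x^0$. On the triangles of $\FF_0$, $\FF_1$, $\FF_2$ it coincides with $x^0$, $y^1$, $y^2$, respectively. Hence $y$ is admissible, psd on every clique of $H$, and singular on both $\Delta_1$ and $\Delta_2$. By convexity the whole segment $[x^0,y]$ is admissible. If $y$ has no psd completion, we conclude by Lemma~\ref{lem:segment} (with $m=6$) and Lemma~\ref{lem:fold}.

Otherwise let $Y$ be a psd completion of $y$. For $i=1,2$ there is a nonzero vector $\xi^i$, supported in $\Delta_i$, with $(\xi^i)^TY\xi^i=0$ and hence $Y\xi^i=0$. If $\xi^1$ and $\xi^2$ were parallel, they would be supported in $\Delta_1\cap\Delta_2$. This is impossible, because $\Delta_1\cap\Delta_2$ is either empty or an edge of $G[T]$, on which $Y$ agrees with the positive definite matrix $A$. So $Y$ has rank at most 4, and Lemma~\ref{lem:fold} applies.
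\qed\end{proof}

This completes the proof of Theorem~\ref{thm:main}, and with it that of the Main Theorem.

\section{Concluding remarks}\label{sec:conclusion}

It is shown in \cite{LV} that $\nu^=(G)\le\gd(G)$, and that every graph $G$ is $(\gd(G)-1)$-realizable in the sense of \cite{BC}. Combined with the latter fact, Theorems~\ref{thm:V8} and~\ref{thm:prism} also give a short proof of Belk's theorem \cite{Belk} that $V_8$ and $C_5\times C_2$ are 3-realizable.

Laurent and Varvitsiotis point out that their genericity condition on circuits is an obstacle to turning their proof into an algorithm. The construction above works from any positive definite completion, and it involves only searches along line segments. A limit is still taken when the data have no positive definite completion, and we make no claim about exact computation.

\end{document}
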